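# Depth-Width Tradeoffs via Lyapunov Exponents beyond Interval Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which deep compositions can be flattened into a shallow neural network, and at what cost? Dynamical approaches to this question give width lower bounds for iterates of interval maps, in terms of periods, itineraries or topological entropy. We treat arbitrary smooth compositions in any fixed dimension, under constant $L_1$ error, and show that the deciding quantity is the top Lyapunov exponent $\lambda$ of a random input. If $\lambda=0$, one hidden layer of width $e^{o(k)}$ approximates $k$ steps. If $\lambda>0$, the optimal width with $\ell$ hidden layers grows exponentially in $k$, at a rate between $\lambda/\ell$ and $h/(\ell-3)$, where $h$ measures volume expansion. For every smooth diffeomorphism of a compact surface we have $h=\lambda$, so the tradeoff is determined to within three layers. The same rates hold for sigmoid, tanh, softplus, SiLU and GELU networks under a mild bound on the weights.

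## 1 Introduction

A deep network computes a long composition of simple maps. So does a recurrent network, and so does a numerical simulation of a physical system. It is natural to ask whether such a computation has a shortcut: a network with few layers and moderate width that gives nearly the same output.

Telgarsky (2016) showed that the iterated tent map has no shortcut, because it oscillates more often than a small shallow network can. Chatziafratis et al. (2019, 2020) found the same obstruction in interval maps with suitable periodic orbits, and Bu et al. (2020) related it to topological entropy. Sanford and Chatziafratis (2021) obtained stronger bounds from the order in which a periodic orbit visits its points. They also described a transition between easy and hard unimodal maps.

This theory has three gaps. It is one-dimensional. Its lower bounds generally come without matching networks. Finally, its $L_1$ bounds require the Lipschitz constant to equal the growth rate of the oscillations, which excludes most smooth maps. Chatziafratis et al. (2020) asked for a general theory based on topological or metric entropy, and Bu et al. (2020) left the $L_1$ case open. We take up the underlying question:

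> *For an arbitrary smooth system, which quantity decides whether depth is needed, and how much width does one layer replace?*

Our answer has four parts.

- Exponential width is needed at constant depth exactly when gradients grow exponentially on a non-negligible set of inputs. This holds in every dimension, with no ergodic assumption.
- We construct networks that asymptotically match the lower bound for all smooth surface diffeomorphisms, and for all volume-preserving maps with at most one positive Lyapunov exponent.
- The rates do not depend on which standard activation is used.
- With several positive exponents, a constant factor separates our two rates. Improving the asymptotic lower bound for any rational polynomial map would separate $\mathsf P$ from $\mathsf{TC}^0$.

### 1.1 Approximation by Networks

Inputs are uniform on $I=[0,1]^d$, and $\mathrm{vol}$ denotes Lebesgue measure on $I$. For maps $F,g:I\to\mathbb R^D$, put $\|F-g\|_1=\int_I|F-g|$, where $|\cdot|$ is the Euclidean norm. Let $\mathcal N(u,\ell)$ be the class of ReLU networks with $\ell$ hidden layers, at most $u$ units per layer, an affine output, and arbitrary real weights. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

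### 1.2 Smooth Dynamical Systems

Fix $d\le D$, and regard $I$ as a subset of $\mathbb R^D$. We write $\nabla$ for the Jacobian and $\nabla^s$ for the derivative of order $s$.

**Definition 1.** A *smooth system* is a sequence of $C^\infty$ maps $f_1,f_2,\ldots:\mathbb R^D\to\mathbb R^D$ such that $\sup_{j,y}\|\nabla^sf_j(y)\|<\infty$ for each $s\ge0$. Put $F_{j,k}=f_k\circ\dots\circ f_{j+1}$, and let $F_k$ be the restriction of $F_{0,k}$ to $I$.

The iterates of a smooth self-map of the cube form a smooth system, after the map is extended with compact support. So do the layers $y\mapsto\tanh(A_jy+b_j)$ of any network with fixed width and bounded weights. Section 4.2 covers maps of compact manifolds.

**Definition 2.** Let $W_\ell(k,\varepsilon)$ be the least $u\ge1$ such that some $g\in\mathcal N(u,\ell)$ satisfies $\|F_k-g\|_1\le\varepsilon$. The *width exponent* is
$$E_\ell=\sup_{\varepsilon>0}\ \limsup_{k\to\infty}\frac1k\log W_\ell(k,\varepsilon).$$

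The accuracy is held constant as $k$ grows. We compare $E_\ell$ with two dynamical quantities.

**Definition 3.** The *top Lyapunov exponent* of the system is
$$\lambda=\inf\Big\{a>0:\ \mathrm{vol}\{x:\|\nabla F_k(x)\|>e^{ak}\}\to0\text{ as }k\to\infty\Big\}.$$
For a matrix $A$ with singular values $s_i$, put $J(A)=\prod_i\max(1,s_i)$. Let $Z$ be the set of $x\in I$ with $\limsup_k\frac1k\log\|\nabla F_k(x)\|\le0$. The *expansion rate* $h$ is the infimum of all $a>0$ such that, for every integer $t\ge0$,
$$\mathrm{vol}\big\{x\notin Z:\ J\big(\nabla F_{tb,(t+1)b}(F_{tb}(x))\big)>e^{ab}\big\}\to0\quad\text{as }b\to\infty.$$

Both quantities exist for every system, and taking $t=0$ shows that $\lambda\le h<\infty$. One should think of $\lambda$ as the largest Lyapunov exponent and of $h$ as the sum of the positive ones.

### 1.3 Main Contributions

**Theorem 1 (Tradeoff).** *Every smooth system satisfies*
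$$E_\ell\ge\frac{\lambda}{\ell}\quad(\ell\ge1),\qquad E_\ell\le\frac{h}{\ell-3}\quad(\ell\ge4).$$

**Theorem 2 (Phase transition).** *If $\lambda=0$, then $E_\ell=0$ for every $\ell\ge1$. If $\lambda>0$, then $E_\ell>0$ for every $\ell$, and $E_\ell=\Theta(1/\ell)$.*

For a map $f$ of a compact manifold, let $\chi(y)=\limsup_k\frac1k\log\|d_yf^k\|$. Let $\chi^*$ be the essential supremum of $\max(\chi,0)$ with respect to volume.

**Theorem 3 (Exact rate).** *Let $f$ be a $C^\infty$ self-map of a compact connected manifold without boundary. Suppose that either*

1. *$f$ is a diffeomorphism of a surface; or*
2. *$f$ preserves a probability measure equivalent to volume, and almost every point has at most one positive Lyapunov exponent, counted with multiplicity.*

*Then the iterates of $f$ satisfy*
$$\frac{\chi^*}{\ell}\le E_\ell\le\frac{\chi^*}{\ell-3}\qquad(\ell\ge4).$$

**Remark 1.** In these cases, a layer of width $u$ is worth $(\log u)/\chi^*$ steps of the dynamics, asymptotically in the depth. No network does better, and this rate is attained. When $\chi^*>0$, four extra layers always reduce the width exponent strictly.

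**Remark 2.** Theorem 3 applies to the Chirikov standard map at every parameter $\kappa$. Recent preprints prove that its metric entropy is positive for large $\kappa$ (OpenAI, 2026) and equals $\log\kappa+O(1)$ (Slijepčević, 2026). Combined with the latter result, Theorem 3 gives $\lim_\ell \ell E_\ell=\log\kappa+O(1)$. None of our theorems depends on these preprints.

**Techniques.** The lower bound must handle a basic obstacle: a large derivative may produce only tiny oscillations, which a network can ignore. We therefore use approximations at many times together. Along a line, their breakpoints add up rather than multiply, so small networks describe most trajectories with few coarse patterns. The reparametrization method of Yomdin (1987) shows that smooth maps cannot hide much stretching inside a single pattern. Burguet (2020) used Yomdin's method in a related way, to bound the exponents of typical points by entropy.

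For the upper bound, we record itineraries in a fine grid and count them as in the entropy inequality of Ruelle (1978). Once the itinerary is known, the dynamics is well approximated by a polynomial of bounded degree. The main step is to make a *single* ReLU layer recognize the next stretch of the itinerary, apply its polynomial, and absorb new input digits. To do this we carry all low-degree monomials, as in Carleman linearization, and run digit extraction (cf. Bartlett et al., 1998) alongside.

## 2 Warm-up Examples

Three examples show why topological invariants cannot determine the $L_1$ tradeoff.

**Period three without hardness.** Take a logistic map with an attracting 3-cycle. Its iterates need exponential width at constant depth in $L_\infty$ (Sanford and Chatziafratis, 2021). However, almost every orbit converges to the cycle (Guckenheimer, 1979). Thus $f^{3j}$, $f^{3j+1}$ and $f^{3j+2}$ each converge in $L_1$, and $W_1(k,\varepsilon)$ is bounded in $k$.

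**Equal itineraries with different tradeoffs.** For $0\le\alpha<1$, consider the circle map
$$z\mapsto z\,\frac{z-\alpha}{1-\alpha z}.$$
It is expanding and has degree two, so it is conjugate to the doubling map (Shub, 1969). All these maps have the same periods, itineraries and topological entropy. They preserve arc length and are ergodic, with exponent
$$\frac1{2\pi}\int_0^{2\pi}\log\frac{2-2\alpha\cos t}{1-2\alpha\cos t+\alpha^2}\,dt=\log\big(1+\sqrt{1-\alpha^2}\big).$$
By Theorem 3, $\lim_\ell\ell E_\ell$ takes every value in $(0,\log2]$ within this family.

**More entropy at no extra cost.** The doubling map of the $d$-torus has topological and metric entropy $d\log2$. Its coordinates can be approximated by $d$ separate networks, so $\lim_\ell\ell E_\ell=\log2=\lambda$. In higher dimensions, neither entropy gives the rate in general.

## 3 Depth-Width Tradeoffs via Lyapunov Exponents

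Section 3.2 proves the lower bound of Theorem 1, and Section 3.3 proves the upper bound. The analytic lemmas are proved in Appendices A and B.

### 3.1 Notation

Fix $L\ge2$ and $K\ge\sqrt d$ such that $\|\nabla f_j\|\le L$ and $|f_j|\le K$ for all $j$. Constants denoted by $C$ may depend on the system and on parameters already fixed. They never depend on $k$ or on the input.

For all $j$, $b$ and $s\ge1$,
$$\|\nabla^sF_{j,j+b}\|\le C_sL^{sb},\qquad C_1=1.\tag{1}$$
To see this, let $a_s(b)$ be the supremum of the left side. For $s\ge2$, the chain rule and induction on $s$ give $a_s(b+1)\le La_s(b)+CL^{sb}$. This implies (1), because $L+1\le L^s$.

**Definition 4.** We write $\mathrm{osc}(g)\le V$ if, for each coordinate of $g$, every axis-parallel segment in $I$ can be partitioned into at most $V$ intervals on which that coordinate is monotone.

Every $g\in\mathcal N(u,\ell)$ has $\mathrm{osc}(g)\le(u+1)^\ell$, since each layer splits each affine piece into at most $u+1$ pieces (cf. Telgarsky, 2016).

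### 3.2 Inapproximability from Exploding Gradients

The key lemma says that a system with slowly oscillating approximations has small gradients at most inputs.

**Lemma 1 (Oscillations bound gradients).** *For all $\eta,\theta>0$ there are $\varepsilon>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let $g_1,\dots,g_k$ be measurable maps with $\mathrm{osc}(g_j)\le V$ and $\frac1k\sum_j\|F_j-g_j\|_1\le\varepsilon$. Then*
$$\mathrm{vol}\{x:\|\nabla F_k(x)\|>Ve^{\eta k}\}\le\theta.$$

Its contrapositive is a finite-time lower bound, in which the depth may grow with $k$.

**Theorem 4.** *Take $\eta,\theta,\varepsilon,k_0$ as in Lemma 1. Suppose that $k\ge k_0$ and that $\|\nabla F_k\|>R$ on a set of volume greater than $\theta$. If $(u+1)^\ell\le Re^{-\eta k}$, then all $g_1,\dots,g_k\in\mathcal N(u,\ell)$ satisfy*
$$\frac1k\sum_{j=1}^k\|F_j-g_j\|_1>\varepsilon.$$

The zero network has error at most $K$. So at least a fraction $\varepsilon/(2K)$ of the maps $F_1,\dots,F_k$ have no $(\varepsilon/2)$-approximation in $\mathcal N(u,\ell)$.

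*Proof of the lower bound in Theorem 1.* Suppose that $\ell E_\ell<a<\lambda$, and choose $\eta>0$ with $a+2\eta<\lambda$. For some $\theta>0$ and infinitely many $k$, we have $\|\nabla F_k\|>e^{(a+2\eta)k}$ on a set of volume greater than $\theta$.

Take $\varepsilon$ from Lemma 1. For every large $j$, some network $g_j$ of width at most $e^{aj/\ell}$ approximates $F_j$ within $\varepsilon/2$. Put $g_j=0$ for the finitely many other $j$. For large $k$, the average error is at most $\varepsilon$, and
$$\mathrm{osc}(g_j)\le2^\ell e^{ak}\le e^{(a+\eta)k}\qquad(j\le k).$$
This contradicts Lemma 1. ∎

### 3.3 Matching Networks via Itineraries

**Blocks.** Fix an integer $N\ge1$. All statements below are for sufficiently large $k$. Put
$$b=\lceil k/N\rceil,\qquad \Lambda=L^b,\qquad\rho=\Lambda^{-2},\qquad k_t=\min(tb,k).$$
Let $G_t=F_{k_{t-1},k_t}$ and $H_t=F_{k_t}$. Then $H_t=G_t\circ H_{t-1}$ and $H_N=F_k$. Also $k_t=tb$ for $t<N$.

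Let $P_{t,y}$ be the Taylor polynomial of $G_t$ at $y$, of degree $r=2N+3$. For a sequence of points $c=(c_1,c_2,\dots)$, define
$$\Phi_t^c=P_{t,c_t}\circ\dots\circ P_{1,c_1}\quad\text{on }I,$$
with $\Phi^c_0(x)=x$. The degrees of these polynomials are bounded independently of $k$.

**Lemma 2 (Polynomial model).** *Let $x\in I$ and $t\le N$. If $|H_{s-1}(x)-c_s|\le\sqrt D\rho$ for all $s\in[t]$, then*
$$|\Phi^c_t(x)-H_t(x)|\le\Lambda^{-3},\qquad\|\nabla\Phi_t^c(x)-\nabla H_t(x)\|\le1.$$

**Lemma 3 (Stability).** *Fix $\theta>0$, and let $R\ge1$ possibly depend on $k$. Partition $I$ into cubes of side at most $\Lambda^{-3}/R$. Apart from a subset of volume at most $\theta$, the set*
$$A_R=\{x:\|\nabla H_t(x)\|\le R\text{ for all }t\in[N]\}$$
*is covered by cubes $Q$ with $\operatorname{diam}H_t(Q)\le C\Lambda^{-3}$ for $0\le t\le N$. The constant $C$ does not depend on $R$.*

**Itineraries.** Now fix $\ell\ge4$, $a>h$, an integer $T\ge1$ and $\theta\in(0,1/4)$. Put $n=\ell-3$ and $N=nT$, so that the blocks form $n$ stages of $T$ blocks each. Let $B$ be the least power of two with
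$$B\ge\Lambda^{5D}e^{abT}.\tag{2}$$
Let $x^{(i)}=B^{-i}\lfloor B^ix\rfloor$ be the truncation of $x$ to $i$ digits in base $B$.

Given a grid of cubical cells of side $\rho$ in $\mathbb R^D$, let $c_t(x)$ be the center of the cell containing $H_{t-1}(x)$. The *itinerary* of $x$ is $c(x)=(c_t(x))_{t\in[N]}$. Its $i$th *word* is $w_i(x)=(c_t(x))_{(i-1)T<t\le iT}$.

**Lemma 4 (Few words and few digits).** *There are a grid and a set $X\subset[0,1)^d$ of volume at least $1-(2DN+2d+2)\theta$ such that the following hold for $x\in X$ and $i\in[n]$.*

- *(a) $\|H_{t-1}(x)-c_t(x)\|_\infty\le(\frac12-\theta)\rho$ for all $t\in[N]$.*
- *(b) The set $\mathcal W_i=\{w_i(x'):x'\in X\}$ has at most $B$ elements.*
- *(c) $|H_t(x^{(i)})-H_t(x)|\le C\Lambda^{-3}$ for $0\le t\le iT$.*
- *(d) Every coordinate of $x$ is at distance at least $\theta B^{-n}$ from $B^{-n}\mathbb Z$.*

By (c), Lemma 2 applies at the point $x^{(i)}$ with the itinerary of $x$. Hence
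$$\big|\Phi_t^{c(x)}(x^{(i)})-H_t(x)\big|\le C\Lambda^{-3}\le\theta\rho/2\qquad(x\in X,\ 0\le t\le iT).\tag{3}$$

Next we show that one polynomial inequality recognizes a whole word. Fix an even integer $p$ with $DT(1-\theta)^p\le\frac12$ and $(1+\theta)^p\ge2$. For $x\in X$ and $w\in\mathcal W_i$, let $c$ be the concatenation $w_1(x)\cdots w_{i-1}(x)\,w$, and put
$$\tau_w(x)=\sum_{(i-1)T<t\le iT}\Big\|\frac2\rho\big(\Phi^c_{t-1}(x^{(i)})-c_t\big)\Big\|_p^p.$$

**Lemma 5 (Word test).** *If $w=w_i(x)$, then $0\le\tau_w(x)\le\frac12$. Otherwise $\tau_w(x)\ge2$.*

*Proof.* For the correct word, (a) and (3) bound each of the $DT$ scalar terms by $(1-\theta)^p$.

For an incorrect word, let $t$ be the position of its first incorrect letter. Then $\Phi^c_{t-1}=\Phi_{t-1}^{c(x)}$. In some coordinate, $c_t$ differs from $c_t(x)$ by at least $\rho$. By (a) and (3), the corresponding term is at least $(1+\theta)^p$. All other terms are nonnegative. ∎

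*Proof of the upper bound in Theorem 1.* The network has two tracks, which occupy the same layers. The identities below hold for inputs in $X$.

*The digit track.* Put $y_1=x$, $\beta_j=\lfloor By_j\rfloor$ and $y_{j+1}=By_j-\beta_j$. Then $x^{(i)}=\sum_{j\le i}B^{-j}\beta_j$. Let $Y=B^n/\theta$. By (d), for $j\le n$, each coordinate $y$ of $y_j$ satisfies
$$\mathbf 1[y\ge s/B]=\mathrm{ReLU}\big(Y(y-s/B)+1\big)-\mathrm{ReLU}\big(Y(y-s/B)\big)\qquad(s\in[B-1]).$$
Layer $j$ contains these units, and $d$ more that copy $y_j$. Every function of one coordinate of $\beta_j$ is an affine function of the indicators. So $y_{j+1}$ and all binary digits ("bits") of $\beta_j$ are affine functions of layer $j$. This track has width $O(B)$.

*The itinerary track.* For $w\in\mathcal W_i$, let $z_i(w)$ list the coefficients of the $T$ Taylor polynomials that $w$ specifies. This list has bounded length. Write $z_i=z_i(w_i(x))$.

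For each $w\in\mathcal W_i$, the test $\tau_w$ is a polynomial in the bits of $\beta_1,\dots,\beta_i$ and the entries of $z_1,\dots,z_{i-1}$. The desired output $\Phi_N^{c(x)}(x^{(n)})$ is a polynomial in all the bits and the entries of $z_1,\dots,z_n$. All these polynomials have degree at most $q=p(r+1)^N$.

For $0\le i\le n$, let $\mathcal P_i$ be the set of monomials of degree at most $q$ in the bits of $\beta_1,\dots,\beta_{\min(i+1,n)}$ and the entries of $z_1,\dots,z_i$. There are $O(k)$ variables, so $|\mathcal P_i|=k^{O(1)}$. We maintain the following invariant:

> Every monomial in $\mathcal P_i$ is an affine function of layer $i+2$.

For $i=0$, a product of bits $\zeta_1\cdots\zeta_s$ equals $\mathrm{ReLU}(\zeta_1+\dots+\zeta_s-s+1)$, which layer 2 can compute.

For $i\ge1$, factor a monomial in $\mathcal P_i$ as $\xi\,v\,\pi(z_i)$. Here $\xi\in\mathcal P_{i-1}$, the factor $v$ is a product of bits of $\beta_{i+1}$, and $\pi$ is a monomial. When $i=n$, the product $v$ is empty. Let $\nu$ be the number of factors of $v$ that equal zero, and let $U\ge1$ bound $|\xi|$ on $X$. Put
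$$s_w=2U(1-\tau_w-2\nu)\qquad(w\in\mathcal W_i).$$
Both $\xi$ and $s_w$ are affine functions of layer $i+1$. For $\xi$ and $\tau_w$ this is the invariant, and for $\nu$ it follows from the digit track.

By Lemma 5, $s_w\ge U$ if $w=w_i(x)$ and $v=1$. In every other case $s_w\le-2U$. Therefore
$$\xi\,v\,\pi(z_i)=\sum_{w\in\mathcal W_i}\pi(z_i(w))\,\big[\mathrm{ReLU}(s_w+\xi)-\mathrm{ReLU}(s_w)\big].$$
The numbers $\pi(z_i(w))$ are constants. So the invariant holds for $i$, using at most $2B$ units per monomial.

*The output.* The vector $\Phi_N^{c(x)}(x^{(n)})$ is an affine function of layer $n+2$. Layer $n+3=\ell$ clips each coordinate to $[-K,K]$. By (3), the error on $X$ tends to zero uniformly. Outside $X$ it is at most $2K\sqrt D$. Given $T$ and $\varepsilon$, we can thus choose $\theta$ so that the $L_1$ error is below $\varepsilon$ for all large $k$.

The width is $Bk^{O(1)}$, so (2) gives
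$$E_\ell\le\frac an+\frac{5D\log L}{nT}.$$
Now let $T\to\infty$ and $a\downarrow h$. ∎

All weights in this construction have magnitude $e^{O(k)}$. Indeed, $B$, $\rho^{-1}$ and the Taylor coefficients have this magnitude, and all degrees are bounded.

### 3.4 Smooth Activations

**Theorem 5.** *Let $\sigma$ be the logistic sigmoid, tanh, softplus, SiLU or GELU, and fix $c>1$. Define $E_\ell$ using $\sigma$-networks whose weights and biases have magnitude at most $\exp(k^c)$. Then Theorems 1–3 still hold.*

The proof is in Appendix C. The hypothesis allows weights of any fixed polynomial bit length.

## 4 Phase Transition and Exact Rates

### 4.1 The Non-Chaotic Regime

*Proof of Theorem 2.* Adding identity layers shows that $E_\ell\le E_1$. By Theorem 1, it therefore suffices to prove that $E_1\le(4d+3)\lambda$.

Fix $a>\lambda$, $N$ and $\theta$, and put $R=e^{ak}$. A union bound over $t\in[N]$ gives $\mathrm{vol}(A_R)\to1$. Partition $I$ into $m^d$ equal cubes, where $m=\lceil\Lambda^3R\rceil$. Let $S$ be the step function that agrees with $F_k$ at their centers. By Lemma 3,
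$$\|F_k-S\|_1\le2K\theta+o(1).$$

Extend $S$ periodically. It satisfies $\|S(\cdot+v)-S\|_1\le Cm|v|$. The product Fejér kernel of order $m^2$ has first absolute moment $O(m^{-2}\log m)$, so convolving with it changes $S$ by $o(1)$ in $L_1$.

Each coordinate of the convolution is a sum of $O(m^{2d})$ sinusoids, with bounded amplitudes and frequencies $O(m^2)$. Each sinusoid is a function of one linear form. Linear interpolation approximates it uniformly within $m^{-2d-1}$, using $O(m^{2d+3})$ ReLUs. The total width is $O(m^{4d+3})$, and the weights are $e^{O(k)}$.

Since $\theta$ is arbitrary, $E_1\le(4d+3)(a+3N^{-1}\log L)$. Let $N\to\infty$ and $a\downarrow\lambda$. ∎

### 4.2 Systems with One Unstable Direction

Let $f$ be a smooth self-map of a compact connected $d$-manifold $M$. To present $f$ to a network, embed $M$ in $\mathbb R^D$ and fix a smooth surjection $\iota:I\to M$ whose differential is invertible almost everywhere. The usual coordinates on a torus are an example. The image of $\mathrm{vol}$ under $\iota$ is equivalent to the volume on $M$.

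Let $f_1$ extend $\iota$. For $j\ge2$, let $f_j$ be the nearest-point projection onto $M$ followed by $f$, cut off smoothly away from $M$. This is a smooth system with $F_k=f^{k-1}\circ\iota$. Along $M$, the extension only adds zero singular values to the differentials of the iterates, so it does not change $J$. Theorem 3 refers to this system, for any choice of embedding and of $\iota$.

A point $y$ is *generic* for an invariant measure $\mu$ if the empirical measures of its orbit converge weakly to $\mu$. For ergodic $\mu$, let $\Sigma^+(\mu)$ be the sum of its positive Lyapunov exponents.

**Lemma 6.** *Suppose that almost every $y\in M$ with $\chi(y)>0$ is generic for an ergodic measure $\mu_y$ with $\Sigma^+(\mu_y)\le a$, where $a\ge0$. Then $h\le a$.*

*Proof.* Put $\varphi_q(y)=\log J(d_yf^q)$. Since $J(A)=\max_{j\ge0}\|\wedge^jA\|$, these functions are continuous, nonnegative and subadditive. Cut an orbit segment into pieces of length $q$, and average over the $q$ possible offsets. This gives
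$$\varphi_b(z)\le\frac1q\sum_{j=0}^{b-1}\varphi_q(f^jz)+2q\max\varphi_1.$$
Let $y$ be generic for $\mu$, and fix $t$. The averages of $\varphi_q(f^jy)$ over $tb\le j<(t+1)b$ converge to $\int\varphi_q\,d\mu$ as $b\to\infty$. Shifting the endpoints by one does not affect the limit.

So the exponential growth rate of $J$ on block $t$ is at most $\frac1q\int\varphi_q\,d\mu$. By Oseledets' theorem, this tends to $\Sigma^+(\mu)$ as $q\to\infty$. Finally, inputs $x$ with $\chi(\iota(x))\le0$ belong to $Z$. ∎

*Proof of Theorem 3.* We show that $h\le\chi^*\le\lambda$. Theorem 1 then gives the result.

In case 2, almost every point is generic for its ergodic component. Its Lyapunov exponents exist as limits and agree with those of that component. The existence of the limits gives $\lambda\ge\chi^*$, and Lemma 6 gives $h\le\chi^*$.

For case 1, we use Theorem 1 of Burguet (2024): *for a $C^\infty$ diffeomorphism of a compact surface, almost every $y$ with $\chi(y)>0$ is generic for an ergodic Sinai–Ruelle–Bowen measure $\mu$ whose top exponent is $\chi(y)$.*

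Such a measure has positive entropy (Ledrappier and Strelcyn, 1982). Its second exponent is therefore negative, by Ruelle's inequality for $f^{-1}$. Thus $\Sigma^+(\mu)=\chi(y)$, and Lemma 6 gives $h\le\chi^*$.

The stable manifolds of $\mu$-typical points fill a set of positive area (Pugh and Shub, 1989). On these manifolds, the top exponent exists as a limit and equals that of $\mu$ (Ruelle, 1979). Hence $\lambda\ge\chi(y)$ for almost every $y$ with $\chi(y)>0$, and so $\lambda\ge\chi^*$. ∎

The argument for case 2 also applies to an ergodic volume-preserving map with any number of positive exponents. It gives
$$\frac{\chi^*}{\ell}\le E_\ell\le\frac{\Sigma^+(\mathrm{vol})}{\ell-3}.$$

### 4.3 Several Unstable Directions

The torus example in Section 2 shows that the rate $\lambda$ can be attained with any number of positive exponents. An argument in the style of Vardi et al. (2021) shows that a larger lower bound would have major consequences in circuit complexity.

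**Proposition 1.** *Let $f:I\to I$ be a polynomial map with rational coefficients. If its iterates satisfy $\limsup_\ell\ell E_\ell>\lambda$, then $\mathsf P$ is not contained in non-uniform $\mathsf{TC}^0$.*

*Proof.* Given $k$ in unary and a dyadic point $x$, one can compute $f^k(x)$ within $1/k$ in polynomial time, by iterating with $O(k)$ bits of precision. If $\mathsf P\subseteq\mathsf{TC}^0$, threshold circuits of polynomial size and some constant depth $c$ do the same. On Boolean inputs, a threshold gate is a difference of two ReLUs.

Fix $a>\lambda$, $N$ and $\theta$, and put $s=\lceil\log_2(\Lambda^3e^{ak})\rceil$. By Lemma 3, truncating the input to $s$ bits per coordinate changes $F_k$ by $o(1)$, outside a set of volume $\theta+o(1)$. The digit track extracts these bits in $n$ layers of width $O(2^{s/n}+k)$, outside a further set of volume $2d\theta$.

Append the circuit and a clipping layer. Letting $N\to\infty$ and $a\downarrow\lambda$ gives $E_{n+c+1}\le\lambda/n$ for every $n$. This contradicts the hypothesis. ∎

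## 5 Comparison with Prior Work

| Source | Maps | Error | Condition for hardness |
|---|---|---|---|
| Telgarsky (2016) | tent map | $L_1$ | explicit example |
| Chatziafratis et al. (2019) | interval maps | classification on a chosen sample | a period that is not a power of two |
| Chatziafratis et al. (2020) | interval maps | $L_1$ | odd period and matching Lipschitz constant |
| Bu et al. (2020) | interval maps | $L_\infty$ | positive topological entropy |
| Sanford and Chatziafratis (2021) | symmetric concave unimodal maps | $L_\infty$; $L_1$ with matching Lipschitz constant | increasing or odd cycle |
| **This paper** | **smooth systems in any dimension** | $L_1$ | **$\lambda>0$, necessary and sufficient** |

Several differences deserve comment.

- **Smoothness.** The earlier results allow nonsmooth maps. Our proofs use derivatives of all orders, and in return need no assumption on shape or Lipschitz constant.
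- **Accuracy.** Sanford and Chatziafratis obtain an absolute error constant for their class. Our constant is independent of $k$ but depends on the system. This is unavoidable, since the dynamics can be confined to a tiny region.
- **Lyapunov exponents.** Poole et al. (2016) connected chaos with expressivity through a mean-field analysis of random wide networks, and bounded curve length for one hidden layer. Gonzalez et al. (2025) related the top exponent to the performance of optimization-based parallel evaluation. Theorems 1–3 concern the best possible network for each individual system.
- **Growing dimension.** Eldan and Shamir (2016) and Safran (2026) separate adjacent depths as the input dimension grows, using specially designed targets and distributions. Here the dimension is fixed, the distribution is uniform, and the system is arbitrary.

## 6 Conclusion

A smooth composition in fixed dimension has a constant-depth shortcut of subexponential width exactly when its gradients grow subexponentially in probability. For surface diffeomorphisms, and for conservative systems with one unstable direction, the Lyapunov exponent also gives the exact asymptotic exchange rate between depth and width.

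Two questions remain open. With several positive exponents, we locate the rate only between $\lambda$ and $h$. Also, our matching construction is for fixed depth, while the lower bound of Theorem 4 allows the depth to grow with $k$.

## Appendix A. Proofs for Section 3.2

### A.1 Stretching within One Coarse Pattern

The following lemma is Yomdin's argument for curves, adapted to allow unobserved times.

**Lemma 7.** *For every $\eta>0$ there are $m\ge2$ and $\delta\in(0,1]$ with the following property. Let $\gamma:[0,1]\to I$ be a unit-speed segment, let $S\subseteq[n]$, and let $y_i\in\mathbb R^D$ for $i\in S$. Put*
$$A=\{t:|F_{im}(\gamma(t))-y_i|\le\delta\text{ for all }i\in S\}.$$
*Then*
$$\int_A|(F_{nm}\circ\gamma)'|\le2e^{\eta mn}L^{2m(n-|S|)}.$$

*Proof.* Choose $r\ge2$ with $(\log L)/r\le\eta/2$. We will choose $m$ depending on $r$, and then $\delta$ depending on $m$.

Call a curve $c:[0,1]\to\mathbb R^D$ *small* if $|c^{(s)}|\le\delta$ for all $s\in[r]$. Whenever we restrict a curve to a subinterval, we reparametrize it affinely over $[0,1]$. Cutting a curve into $q$ equal pieces then divides its $s$th derivative by $q^s$.

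Let $c$ be small, and let $G=F_{(i-1)m,im}$. The derivative $(G\circ c)^{(s)}$ equals $\nabla G\,c^{(s)}$ plus terms that are at least quadratic in the derivatives of $c$. By (1), for sufficiently small $\delta$,
$$|(G\circ c)^{(s)}|\le2L^m\delta\qquad(s\in[r]),$$
uniformly in $i$.

If $i\notin S$, cut $G\circ c$ into $\lceil2L^m\rceil\le L^{2m}$ equal pieces. Each of them is small.

If $i\in S$, cut it into only $\lceil(2L^m)^{1/r}\rceil$ equal pieces. Each piece $v$ has $|v^{(r)}|\le\delta$. Let $P$ be its Taylor polynomial of degree $r-1$ at zero. Then $|v^{(s)}-P^{(s)}|\le\delta$ for $0\le s\le r$, and in particular
$$\{|v-y_i|\le\delta\}\subseteq\{|P-y_i|^2\le4\delta^2\}.$$
The set on the right is a union of at most $2r$ intervals. Restrict to one of positive length. Markov's inequality for polynomials, applied to $\langle P-y_i,e\rangle$ for unit vectors $e$, bounds all derivatives of the reparametrized $P$ by $C_r\delta$. The derivatives of the reparametrized $v$, up to order $r$, are then at most $(C_r+1)\delta$. Cutting into $\lceil C_r+1\rceil$ further pieces makes them small.

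So at most $C_r'L^{m/r}$ small pieces cover the part of $G\circ c$ that lies within $\delta$ of $y_i$, apart from finitely many parameter values. Choose $m\ge2$ with $C_r'\le e^{\eta m/2}$. The number of pieces is then at most $e^{\eta m}$.

Begin by cutting $\gamma$ into $\lceil1/\delta\rceil$ small pieces, and apply these steps for $i=1,\dots,n$. Apart from a finite set, $A$ is covered by the parameter intervals of at most
$$\lceil1/\delta\rceil\,e^{\eta m|S|}L^{2m(n-|S|)}$$
small pieces of $F_{nm}\circ\gamma$. Each piece has length at most $\delta$. ∎

### A.2 Proof of Lemma 1

Take $m$ and $\delta$ from Lemma 7, applied with $\eta/3$. Choose $\alpha\in(0,\frac12)$ such that
$$\mathrm{Ent}(\alpha)+2\alpha\log L\le\eta/3,$$
where $\mathrm{Ent}$ is the binary entropy function. Put $\varepsilon=\alpha\delta\theta/(8m)$. For $k\ge m$, let $n=\lfloor k/m\rfloor$, so that $n\ge k/(2m)$.

Call $i\in[n]$ *bad for $x$* if $|F_{im}(x)-g_{im}(x)|>\delta/2$. The expected number of bad indices is at most $2k\varepsilon/\delta$. Let $X$ be the set of inputs with at most $\alpha n$ bad indices. Then
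$$\mathrm{vol}(I\setminus X)\le\frac{2k\varepsilon}{\delta\alpha n}\le\frac\theta2.$$

Define $\hat g_j$ by clipping each coordinate of $g_j$ to $[-K,K]$ and rounding it down to a multiple of $\delta/(2\sqrt D)$. If $i$ is not bad for $x$, then $|F_{im}(x)-\hat g_{im}(x)|\le\delta$.

Fix an axis-parallel unit segment in $I$. Each $\hat g_{im}$ is constant on the parts of a partition of this segment into at most $CV$ intervals. The common refinement of these $n$ partitions has at most $CnV$ intervals.

Sort the points of $X$ on the segment by their interval in the refinement and by their set of bad indices. There are at most $CnVe^{\mathrm{Ent}(\alpha)n}$ classes. Each class lies in a set $A$ as in Lemma 7, with $n-|S|\le\alpha n$. So the integral of $|(F_{nm}\circ\gamma)'|$ over the part of the segment in $X$ is at most
$$CnV\,e^{\mathrm{Ent}(\alpha)n}\cdot2e^{\eta k/3}L^{2\alpha k}\le CkVe^{2\eta k/3}.$$

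Integrate over parallel segments, sum over the $d$ directions, and use $\|\nabla F_k\|\le L^m\|\nabla F_{nm}\|$. We obtain
$$\int_X\|\nabla F_k\|\le CkVe^{2\eta k/3},$$
where $C$ does not depend on $V$. The part of $X$ on which $\|\nabla F_k\|>Ve^{\eta k}$ thus has volume at most $Cke^{-\eta k/3}$. This is at most $\theta/2$ for large $k$. ∎

## Appendix B. Proofs for Section 3.3

### B.1 Proof of Lemma 2

Write $P_s=P_{s,c_s}$. Within distance $2\sqrt D\rho$ of $c_s$, Taylor's theorem and (1) give
$$|P_s-G_s|\le C\Lambda^{-r-1},\qquad\|\nabla P_s-\nabla G_s\|\le C\Lambda^{1-r}.$$
Let $e_s=|\Phi_s^c(x)-H_s(x)|$, so that $e_0=0$. As long as $e_{s-1}\le\rho$, we have $e_s\le\Lambda e_{s-1}+C\Lambda^{-r-1}$. By induction,
$$e_s\le C\Lambda^{s-r-2}\le C\Lambda^{-N-5}.$$
This proves the first claim. It also gives
$$\|\nabla P_s(\Phi_{s-1}^c(x))-\nabla G_s(H_{s-1}(x))\|\le C\Lambda^{1-r}+C\Lambda^2e_{s-1}\le C\Lambda^{-N-3}.$$
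By the chain rule, $\nabla\Phi_t^c(x)$ and $\nabla H_t(x)$ are products of at most $N$ such factors, each of norm at most $2\Lambda$. The two products therefore differ by at most $C\Lambda^{-4}$. ∎

### B.2 Proof of Lemma 3

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $P$ is a polynomial of degree at most $q$, and $A$ is a measurable subset occupying at least a fraction $\theta$ of a cube $Q\subset\mathbb R^d$, then
$$\sup_Q|P|\le(4d/\theta)^q\sup_A|P|.$$

The cubes in which $A_R$ has density below $\theta$ together contain at most volume $\theta$ of $A_R$. Let $Q$ be any other cube. Choose $x_0\in Q$, and put $c_s=H_{s-1}(x_0)$.

We prove the diameter bound by induction on $t$. It is immediate for $t=0$. Suppose it holds up to $t-1$. Since $C\Lambda^{-3}\le\rho$, Lemma 2 applies at every point of $Q$. Thus $\|\nabla\Phi_t^c\|\le R+1$ on $A_R\cap Q$.

The entries of $\nabla\Phi_t^c$ have degree at most $r^N$. The Remez inequality gives $\|\nabla\Phi_t^c\|\le CR$ on all of $Q$. By Lemma 2 again, $\|\nabla H_t\|\le CR$ on $Q$. Hence $\operatorname{diam}H_t(Q)\le C\Lambda^{-3}$. ∎

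### B.3 Proof of Lemma 4

*Choice of $X$.* Let $X_1$ be the set of inputs with
$$J\big(\nabla G_t(H_{t-1}(x))\big)\le e^{ab}\qquad\text{for all }t\in[N-1].$$
Since $a>h$, this set contains all of $I\setminus Z$ apart from volume $o(1)$.

Each $x\in Z$ satisfies $\max_{j\le k}\|\nabla F_j(x)\|\le e^{o(k)}$. So $A_\Lambda$ contains all of $Z$ apart from volume $o(1)$. Apply Lemma 3 with $R=\Lambda$, using half-open dyadic cubes whose side lies in $(\Lambda^{-4}/2,\Lambda^{-4}]$. Let $X_2$ be the union of the cubes that satisfy its diameter bound. For large $k$, we have $\mathrm{vol}(X_1\cup X_2)\ge1-2\theta$.

Translate the grid uniformly at random. Each input violates (a) with probability at most $2DN\theta$. Fix a translation for which the violating inputs have at most this volume. Condition (d) fails on volume at most $2d\theta$. Let $X$ consist of the points of $X_1\cup X_2$ that satisfy (a) and (d).

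*Proof of (b).* The set $X_2$ consists of at most $C\Lambda^{4d}$ cubes. The image of one cube under $H_t$ has diameter less than $\rho$, so it meets at most $2^D$ cells. Thus $X_2$ contributes at most $C\Lambda^{4d}$ words.

For $X_1$, the first letter of a word has at most $C\rho^{-D}=C\Lambda^{2D}$ values, because all orbits lie in a fixed ball. Suppose a cell occurs at position $t<N$ for some $x_0\in X_1$. Put $y_0=H_{t-1}(x_0)$ and $A=\nabla G_t(y_0)$. On that cell, (1) gives
$$G_t(y)=G_t(y_0)+A(y-y_0)+O(\Lambda^2\rho^2),$$
and $\Lambda^2\rho^2=\rho$. The image of the cell therefore lies in a box with sides $C\rho\max(1,s_j(A))$. This box meets at most $CJ(A)\le Ce^{ab}$ cells.

Each letter thus has at most $Ce^{ab}$ possible successors. For large $k$,
$$|\mathcal W_i|\le C\Lambda^{4d}+C\Lambda^{2D}e^{abT}\le B.$$

*Proof of (c).* If $x\in X_2$, then $x$ and $x^{(i)}$ lie in the same dyadic cube, because $B^{-1}\le\Lambda^{-5}$. The claim follows from the diameter bound.

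If $x\in X_1$, put $\Delta_t=|H_t(x^{(i)})-H_t(x)|$. By (2),
$$\Delta_0\le\sqrt d\,\Lambda^{-5}e^{-abiT}.$$
For $t<N$, as long as $\Delta_{t-1}\le\Lambda^{-3}$, Taylor's theorem gives
$$\Delta_t\le e^{ab}\Delta_{t-1}+C\Lambda^2\Delta_{t-1}^2\le2e^{ab}\Delta_{t-1}.$$
By induction, $\Delta_t\le C\Lambda^{-5}$ for $t\le\min(iT,N-1)$. When $i=n$, we also have $\Delta_N\le\Lambda\Delta_{N-1}\le C\Lambda^{-4}$. ∎

## Appendix C. Proof of Theorem 5

We need two approximation facts, each for large $R$.

**(A)** *On $\mathbb R$, the activation $\sigma$ is within $1/R$ of a piecewise polynomial with $O(\log R)$ pieces, each of degree $O(\log R)$.*

On each half-line, $\sigma(z)$ is within $Ce^{-|z|/2}$ of an affine function. This handles $|z|\ge C\log R$. Moreover, $\sigma$ is holomorphic on the strip $|\mathrm{Im}\,z|\le1$, where it satisfies $|\sigma(z)|\le C(1+|z|)$. Cover the remaining range by unit intervals. By Cauchy's estimates, the Taylor polynomials of degree $O(\log R)$ at their midpoints have the required accuracy.

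**(B)** *On $[-R,R]$, the ReLU is within $1/R$ of a one-hidden-layer $\sigma$-network with $O(\log^2R)$ units and weights $R^{O(1)}$.*

For softplus, SiLU and GELU, we have $|\sigma-\mathrm{ReLU}|\le1$, so $\sigma(Rz)/R$ works. The logistic sigmoid is affinely equivalent to tanh. For tanh we use geometrically spaced scales, following an idea of Newman (1964). Put
$$\phi(z)=2\tanh1-\tanh(z+1)+\tanh(z-1).$$
This function is even, nonnegative on $\mathbb R$, and $O(z^2)$ at zero. It is holomorphic and bounded in the sector $|\arg z|\le\pi/4$. Hence $\psi(s)=e^{-s}\phi(e^s)$ is holomorphic and $O(e^{-|\mathrm{Re}\,s|})$ in the strip $|\mathrm{Im}\,s|\le\pi/4$.

Let $\kappa_0=\int_{\mathbb R}\psi>0$ and $\omega=1/\log R$. For real $z\neq0$, Poisson summation gives
$$\omega\sum_{j\in\mathbb Z}e^{-j\omega}\phi(e^{j\omega}z)=|z|\,\omega\sum_{j\in\mathbb Z}\psi(j\omega+\log|z|)=|z|\big(\kappa_0+O(R^{-4})\big).$$
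Both ends vanish at $z=0$. For $|z|\le R$, discarding the terms with $|j\omega|>4\log R$ costs $O(R^{-2})$. So $O(\log^2R)$ units approximate $|z|$ within $O(R^{-2})$. One more unit, $R^3\tanh(z/R^3)$, approximates $z$ within $R^{-3}$. Their average proves (B).

*Lower bound.* Let $g$ be a $\sigma$-network with $\ell$ hidden layers, width $u\le e^{O(k)}$ and weights at most $\exp(k^c)$. Replace $\sigma$ using (A), with $R=\exp(k^{c+1})$, and call the result $\tilde g$. Since $\sigma$ is Lipschitz,
$$\sup|g-\tilde g|\le\big(Cu\exp(k^c)\big)^{\ell+1}/R=o(1).$$

Let $q=O(\log R)$ bound the degree and the number of pieces in (A). Along a line, the outputs of layer $j$ are piecewise polynomials of degree at most $q^j$. The next layer splits each piece into at most $1+2uq^{j+1}$ intervals, counting single points. Each final polynomial has at most $q^\ell$ monotone pieces. Hence
$$\mathrm{osc}(\tilde g)\le u^\ell k^{O(1)}.$$
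The proof in Section 3.2 now applies with $\tilde g_j$ in place of $g_j$.

*Upper bounds.* The ReLU networks of Sections 3.3 and 4.1 have fixed depth, and their widths and weights are $e^{O(k)}$. Their preactivations on $I$, and the factors by which they amplify errors, are therefore also $e^{O(k)}$.

Replace every ReLU using (B), with $R=e^{Ck}$ for a sufficiently large $C$. The output changes by $o(1)$ and the depth is unchanged. The width grows by a factor $O(k^2)$, and the weights remain $e^{O(k)}\le\exp(k^c)$. This proves Theorems 1 and 2 for $\sigma$. Theorem 3 then follows exactly as in Section 4.2. ∎
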